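# A short proof of the oracle theorem for doubly adaptive regression with regular penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Karunamuni, Kong and Tu introduced a penalized least squares estimator whose observation weights are driven by a goodness-of-fit statistic of order $n^{-1/2}$. In fixed dimension, and under rate conditions on the penalty, their main theorem gives the convergence rate, sparsity and asymptotic normality of a local minimizer. This note derives all three conclusions from two short lemmas. The first shows, by monotonicity and dominated convergence, that the Euclidean distance between the vector of weights and the vector of ones tends to zero. The second obtains a local minimizer that is already sparse from one minimization over a ball of explicit radius. Second moments suffice, and the errors need only be centered. Two regularity conditions absent from the printed statement are made explicit: the initial estimators are bounded and nondegenerate in probability, and the usual Taylor expansion of the penalty is valid along the sequence of tuning parameters. The latter holds for the standard penalties with their usual tuning, and an example shows that the theorem is false if it is dropped.

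**Keywords**

Adaptive weights, oracle property, penalized least squares, robust regression

## 1 Introduction

A robust procedure is most attractive when its protection against outliers costs nothing on clean data. In variable selection this is expressed by the oracle properties: the estimator should find the relevant variables, and should estimate their coefficients as accurately as least squares would if they were known.

Let $(\mathbf X_i,Y_i)$ be independent and identically distributed, with

$$Y_i=\mathbf X_i^T\boldsymbol\beta^*+e_i,\qquad i=1,\ldots,n. \tag{1}$$

Here $\boldsymbol\beta^*\in\mathbb R^p$, the dimension $p$ is fixed, and $e_i$ is independent of $\mathbf X_i$. Karunamuni, Kong and Tu [1] estimate $\boldsymbol\beta^*$ by penalized weighted least squares, with weights that discount large residuals and leverage points more strongly when the model fits badly. Their Theorem 1 is the oracle theorem for this estimator with a general penalty. A proof faces two difficulties: each weight depends on the entire sample through five statistics, and the objective is neither smooth nor convex.

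Several methods are available for the second difficulty. Fan and Li [2] locate a local minimizer by a comparison on a sphere, prove sparsity by a separate analysis of the signs of derivatives, and then expand the estimating equation. Fan and Peng [3] extended this scheme to growing dimension, and Wang et al. [4] applied it to a robust loss. Lv and Fan [5] and Fan and Lv [6] check first- and second-order conditions on a coordinate subspace, and then pass to the whole space using the corner of a concave penalty at zero. Zou [7] and Zou and Li [8] treat weighted $l_1$ penalties by epi-convergence, following Knight and Fu [9].

As for the first difficulty, Gervini and Yohai [10] obtained full efficiency from adaptive weights in unpenalized regression. Estimators of this kind are commonly analyzed through empirical processes of estimated residuals [11]. Wang et al. [12] recently used weights of the type in [1] for longitudinal data, where they assume that estimating the weights has a small effect on the score.

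The simplification offered here comes from treating the weights as one vector in $\mathbb R^n$. Its distance from the vector of ones tends to zero, with no normalization. The Cauchy–Schwarz inequality then removes the weights from the score, however they depend on the data. What remains is a deterministic problem about a penalized quadratic. For that problem I merge the sphere comparison of [2] and the subspace argument of [5,6] into one step. Those two devices are due to the authors cited.

Section 2 describes the estimator, the results and the method, and Section 3 contains closing remarks. The theorems are stated in Appendix 1 and proved in Appendix 2. Appendix 3, which the proofs do not use, examines the conditions.

## 2 The doubly adaptive estimator

### 2.1 Definition

Let $\tilde{\boldsymbol\beta}$ and $\tilde\sigma>0$ be initial estimators of regression and scale, and let $\tilde{\boldsymbol\mu}$ and $\tilde\Sigma$ be initial estimators of the location and scatter of the predictors. Put $d^2(\mathbf x)=(\mathbf x-\tilde{\boldsymbol\mu})^T\tilde\Sigma^{-1}(\mathbf x-\tilde{\boldsymbol\mu})$. Given a goodness-of-fit statistic $\tilde\eta\ge0$ and nonincreasing functions $\varphi_1,\varphi_2$, the weights of [1] are

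$$w_i=\varphi_1\big(\tilde\eta\,|Y_i-\mathbf X_i^T\tilde{\boldsymbol\beta}|/\tilde\sigma\big)\,\varphi_2\big(\tilde\eta\,d(\mathbf X_i)\big). \tag{2}$$

The objective function is

$$\sum_{i=1}^n w_i(Y_i-\mathbf X_i^T\boldsymbol\beta)^2+n\sum_{j=1}^p p_j(|\beta_j|),\qquad \boldsymbol\beta\in\mathbb R^p, \tag{3}$$

where $p_j=p_{\lambda_{nj}}$ is a penalty with tuning parameter $\lambda_{nj}$. Write $\boldsymbol\beta=\boldsymbol\beta^*+u$ and

$$G=\frac1n\sum_{i=1}^n w_i\mathbf X_i\mathbf X_i^T,\qquad s=\frac1n\sum_{i=1}^n w_i\mathbf X_ie_i .$$

After division by $n$ and subtraction of a term free of $u$, (3) becomes

$$Q(u)=u^TGu-2s^Tu+\sum_{j=1}^p p_j(|\beta_j^*+u_j|). \tag{4}$$

### 2.2 Oracle properties

Theorem 1 in Appendix 1 has all the conclusions of Theorem 1 of [1]. These include the rate $n^{-1/2}+a_n$, with no restriction on the slope $a_n$ of the penalty at the nonzero coefficients, and the bias term in the normal limit. Random tuning parameters are allowed. The fourth moment of the predictors assumed in [1] is reduced to a second moment, and symmetry of the errors is reduced to mean zero.

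Two conditions are stated that are not printed in [1]. Condition R4 says that the initial estimators neither diverge nor degenerate, which is true of any consistent choice. Condition R5 says that the Taylor expansion of $p_j'$ at a nonzero coefficient remains valid when $p_j$ changes with $n$. This is the expansion used in the classical argument [2], and Fan and Peng [3] secure it by a Lipschitz condition on $p_j''$. **Read literally, with no such condition, the theorem of [1] is false**; see Example 1. Appendix 3 verifies R5 for the standard penalties.

Theorem 2 specializes Theorem 1 to weighted $l_1$ penalties. It contains Theorem 2 of [1]. It also contains Theorem 3 of [1], after two corrections to the hypotheses of that theorem which are explained in Appendix 3.

### 2.3 Method of proof

The only fact about the weights that the argument needs is

$$\sum_{i=1}^n(1-w_i)^2\xrightarrow{P}0. \tag{5}$$

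Because the $\varphi_k$ are monotone, the five statistics in (2) can be replaced by one constant in an upper bound for $1-w_i$, outside an event of small probability. Then (5) reduces to a single expectation. There is no expansion in the initial estimators and no empirical process, and these estimators need not even converge.

On the optimization side, coordinates whose penalty is steep at zero are fixed at zero before minimizing. One construction therefore gives existence, the rate and sparsity. It requires no concavity and no second-order optimality condition, and it makes a separate epi-convergence argument for weighted $l_1$ penalties unnecessary. These comparisons refer to the published methods described in Section 1. I have not seen the supplementary file that contains the original proofs of [1].

## 3 Concluding remarks

Any weights in $[0,1]$ that satisfy (5) may replace (2) in both theorems, and some variants can be checked at once. For instance, the simulations in [1] use $d^2$ in place of $d$. If $E\|\mathbf X\|^4<\infty$, as is assumed there, the proof of Lemma 1 covers this case with $T_i=1+\|\mathbf X_i\|^2+|e_i|$ and a different $K_n=O_P(1)$. The breakdown point and influence function studied in [1] are separate results and are not treated here.

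## Appendix 1. Conditions and theorems

Label the coordinates so that $\mathcal A=\{j:\beta_j^*\ne0\}=\{1,\ldots,p_0\}$, with $p_0<p$. The support of an estimator $\hat{\boldsymbol\beta}_n$ is denoted by $\mathcal A_n$. The subscript $11$ marks the $\mathcal A\times\mathcal A$ block of a matrix, and $\|\cdot\|$ is the Euclidean or operator norm. Minimizers are understood to be chosen measurably.

A penalty $p_j$ is a nonnegative function on $[0,\infty)$ with $p_j(0)=0$, and it may depend on $n$ and on the data. It is assumed differentiable on $(0,\infty)$ and, for $j\in\mathcal A$, twice differentiable at $|\beta_j^*|$. Define

$$a_n=\max_{j\in\mathcal A}\big|p_j'(|\beta_j^*|)\big|,\qquad b_n=\max_{j\in\mathcal A}\big|p_j''(|\beta_j^*|)\big|,\qquad \alpha_n=n^{-1/2}+a_n,\qquad k_j=\liminf_{t\downarrow0}p_j'(t),$$

$$v_n=\tfrac12\big(p_j'(|\beta_j^*|)\operatorname{sgn}\beta_j^*\big)_{j\in\mathcal A},\qquad \Sigma_n=\tfrac12\operatorname{diag}\big(p_j''(|\beta_j^*|)\big)_{j\in\mathcal A}.$$

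The conditions are listed below. The first four follow from the assumptions of [1], with $\sigma^2$ denoting the error variance.

**R0.** For $k=1,2$, the function $\varphi_k:[0,\infty)\to[0,1]$ is nonincreasing, and $1-\varphi_k(t)=o(t)$ as $t\downarrow0$.

**R1.** The matrix $n^{-1}\sum_i\mathbf X_i\mathbf X_i^T$ has a positive definite limit $\Sigma$ in probability.

**R2.** $E\|\mathbf X\|^2<\infty$.

**R3.** $Ee=0$ and $Ee^2=\sigma^2<\infty$.

**R4.** Each of $\tilde{\boldsymbol\beta}$, $1/\tilde\sigma$, $\tilde{\boldsymbol\mu}$ and $\tilde\Sigma^{-1}$ is $O_P(1)$.

**R5.** If the random radii $\rho_n\ge0$ are both $o_P(1)$ and $O_P(\alpha_n)$, then for $j\in\mathcal A$,

$$\sup_{|t|\le\rho_n}\big|p_j'(|\beta_j^*|+t)-p_j'(|\beta_j^*|)-p_j''(|\beta_j^*|)\,t\big|=o_P(\alpha_n).$$

For sparsity, [1] assumes that

$$\sqrt n\min_{j\notin\mathcal A}\lambda_{nj}\xrightarrow{P}\infty
\quad\text{and}\quad
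\lim_{n\to\infty}\lim_{t\downarrow0}\min_{j\notin\mathcal A}\frac{p_j'(t)}{\lambda_{nj}}>0\ \text{ almost surely}. \tag{6}$$

If $\ell_n$ is the inner limit, then $k_j\ge\ell_n\lambda_{nj}$ for $j\notin\mathcal A$. Hence (6) implies

$$\sqrt n\min_{j\notin\mathcal A}k_j\xrightarrow{P}\infty. \tag{7}$$

**Theorem 1.** Let R0 to R5 hold, with $b_n=o_P(1)$ and $\tilde\eta=O_P(n^{-1/2})$. There is an estimator $\hat{\boldsymbol\beta}_n$ that is a local minimizer of (3) with probability tending to one and satisfies

$$\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta^*\|=O_P(n^{-1/2}+a_n).$$

If also $\sqrt n\,a_n=O_P(1)$ and (6) holds, or merely (7), the same estimator has the following properties.

(i) Sparsity: $P(\mathcal A_n=\mathcal A)\to1$.

(ii) Asymptotic normality:

$$\sqrt n\,(\Sigma_{11}+\Sigma_n)\big\{(\hat{\boldsymbol\beta}_n-\boldsymbol\beta^*)_{\mathcal A}+(\Sigma_{11}+\Sigma_n)^{-1}v_n\big\}\xrightarrow{\mathcal D}N(\mathbf 0,\sigma^2\Sigma_{11}).$$

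**Theorem 2.** Let R0 to R4 hold, with $\tilde\eta=O_P(n^{-1/2})$. Take $p_j(t)=c_{nj}t$, where $c_{nj}\in[0,\infty]$ and $\infty\cdot0=0$. Suppose that

$$\sqrt n\,c_{nj}\xrightarrow{P}0\quad(j\in\mathcal A),\qquad \sqrt n\,c_{nj}\xrightarrow{P}\infty\quad(j\notin\mathcal A). \tag{8}$$

Then (3) has a unique minimizer $\hat{\boldsymbol\beta}_n$ with probability tending to one, and

$$P(\mathcal A_n=\mathcal A)\to1,\qquad \sqrt n\,(\hat{\boldsymbol\beta}_n-\boldsymbol\beta^*)_{\mathcal A}\xrightarrow{\mathcal D}N(\mathbf 0,\sigma^2\Sigma_{11}^{-1}).$$

For a $\sqrt n$-consistent estimator $\breve{\boldsymbol\beta}$, condition (8) holds in each of the following cases.

(a) $c_{nj}=\lambda_n/(n|\breve\beta_j|^\gamma)$, with $\gamma>0$, $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$.

(b) $c_{nj}=p_{\lambda_n}'(|\breve\beta_j|)$ for the SCAD penalty, with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

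(c) $c_{nj}=\lambda_nq'(|\breve\beta_j|)$, with $\sqrt n\lambda_n\to0$ and $n^{(\tau+1)/2}\lambda_n\to\infty$ for some $\tau>0$. Here $q'\ge0$ is continuous on $(0,\infty)$, $\liminf_{t\downarrow0}t^\tau q'(t)>0$, and $q'(0)=\infty$.

## Appendix 2. Proofs

**Lemma 1.** Under R0 to R4 and $\tilde\eta=O_P(n^{-1/2})$, relation (5) holds. Consequently,

$$G\xrightarrow{P}\Sigma,\qquad \sqrt n\,s\xrightarrow{\mathcal D}N(\mathbf 0,\sigma^2\Sigma).$$

*Proof.* Put $g=1-\varphi_1\varphi_2$ and $T_i=1+\|\mathbf X_i\|+|e_i|$, so that $ET_1^2<\infty$. By R0, $g$ is nondecreasing, takes values in $[0,1]$, and is $o(t)$ at zero. In particular $g(t)\le Lt$ for some constant $L$.

Since $Y_i-\mathbf X_i^T\tilde{\boldsymbol\beta}=e_i-\mathbf X_i^T(\tilde{\boldsymbol\beta}-\boldsymbol\beta^*)$, both arguments in (2) are at most $K_nT_i/\sqrt n$, where

$$K_n=\sqrt n\,\tilde\eta\,\Big\{\frac{1+\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|}{\tilde\sigma}+\|\tilde\Sigma^{-1}\|^{1/2}(1+\|\tilde{\boldsymbol\mu}\|)\Big\}=O_P(1).$$

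Thus, for any constant $K$, we have $0\le1-w_i\le g(KT_i/\sqrt n)$ on the event $\{K_n\le K\}$. Write $D_n=\{\sum_i(1-w_i)^2\}^{1/2}$. Markov's inequality gives

$$P(D_n^2>\varepsilon)\le P(K_n>K)+\varepsilon^{-1}E\big[n\,g(KT_1/\sqrt n)^2\big].$$

The variable in brackets tends to zero pointwise and is at most $L^2K^2T_1^2$, so its expectation tends to zero. Letting $n\to\infty$ and then $K\to\infty$ proves (5).

Next, the bound $1-w_i\le D_n$ and the Cauchy–Schwarz inequality give, respectively,

$$\Big\|G-\frac1n\sum_i\mathbf X_i\mathbf X_i^T\Big\|\le \frac{D_n}n\sum_i\|\mathbf X_i\|^2,\qquad
\Big\|\sqrt n\,s-\frac1{\sqrt n}\sum_i\mathbf X_ie_i\Big\|\le D_n\Big(\frac1n\sum_i\|\mathbf X_i\|^2e_i^2\Big)^{1/2}.$$

Both right sides are $o_P(1)$, because $E\|\mathbf X\|^2$ and $E(\|\mathbf X\|^2e^2)=\sigma^2E\|\mathbf X\|^2$ are finite. The law of large numbers identifies $\Sigma$ with $E\mathbf X\mathbf X^T$. The two limits now follow from R1 and the central limit theorem. ∎

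The second lemma is deterministic. Let $m=\min_{j\in\mathcal A}|\beta_j^*|$. For $\|u\|<m$, let

$$v(u)=\tfrac12\big(p_j'(|\beta_j^*+u_j|)\operatorname{sgn}\beta_j^*\big)_{j\in\mathcal A}.$$

This is half the gradient of the penalty terms in (4) indexed by $\mathcal A$, and $v(0)=v_n$.

**Lemma 2.** Suppose that $G\succeq\kappa I$ with $\kappa>0$, that $0<r<m$, and that $\|s\|+\|v(u)\|<\kappa r/2$ whenever $\|u\|\le r$. Put

$$J=\{j\notin\mathcal A:\ k_j>3\|G\|r\}.$$

Then $Q$ has a local minimizer $\hat u$ in $\mathbb R^p$ with $\|\hat u\|<r$ and $\hat u_J=0$.

*Proof.* As $Q$ is lower semicontinuous, it attains its minimum over $\{u:\|u\|\le r,\ u_J=0\}$ at some $\hat u$. If $\|u\|=r$, the mean value theorem and $p_j\ge0=p_j(0)$ give, for some $\theta\in(0,1)$,

$$Q(u)-Q(0)\ge\kappa r^2-2r\big(\|s\|+\|v(\theta u)\|\big)>0.$$

Hence $\|\hat u\|<r$.

Now take any $u\in\mathbb R^p$ sufficiently close to $\hat u$, and let $u^0$ be $u$ with its coordinates in $J$ set to zero. Both points lie in the ball. There the quadratic part of $Q$ has gradient of norm at most $2\|G\|r+2\|s\|\le3\|G\|r$. For $j\in J$, we have $p_j'>3\|G\|r$ near zero, and so $p_j(|u_j|)\ge3\|G\|r\,|u_j|$. Passing from $u$ to $u^0$ therefore lowers the penalty by at least as much as it can raise the quadratic part. Thus $Q(u)\ge Q(u^0)\ge Q(\hat u)$. ∎

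**Proof of Theorem 1.** Set $\omega_n(r)=\sup_{\|u\|\le r}\|v(u)-v_n\|$ for $r<m$, and $\omega_n(r)=\infty$ otherwise. By R5 and $b_n=o_P(1)$,

$$\omega_n(\rho_n)=o_P(\alpha_n)\quad\text{whenever $\rho_n$ is both $o_P(1)$ and $O_P(\alpha_n)$}. \tag{9}$$

Let $\kappa$ be half the smallest eigenvalue of $\Sigma$, and define

$$r_n=\frac2\kappa\big(\|s\|+\|v_n\|+\alpha_n\big),\qquad E_n=\{G\succeq\kappa I,\ \omega_n(r_n)<\alpha_n\}.$$

By Lemma 1, $r_n=O_P(\alpha_n)$ and $P(G\succeq\kappa I)\to1$. On $E_n$, Lemma 2 applies with $r=r_n$, and we put $\hat{\boldsymbol\beta}_n=\boldsymbol\beta^*+\hat u$. If $a_n=o_P(1)$, then $P(E_n)\to1$ by (9), which proves the rate in this case.

*Sparsity and normality.* Under the additional hypotheses, $P(E_n)\to1$ and $3\|G\|r_n=O_P(n^{-1/2})$. By (7), $J=\mathcal A^c$ with probability tending to one. Since $\|\hat u\|<m$, no coefficient in $\mathcal A$ vanishes, and (i) follows.

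On the same event, the derivative of $Q$ in $u_{\mathcal A}$ vanishes at $\hat u$, so that $G_{11}\hat u_{\mathcal A}=s_{\mathcal A}-v(\hat u)$. Therefore

$$(\Sigma_{11}+\Sigma_n)\hat u_{\mathcal A}+v_n
=s_{\mathcal A}+(\Sigma_{11}+\Sigma_n-G_{11})\hat u_{\mathcal A}+\{v_n-v(\hat u)\}. \tag{10}$$

The last two terms are $o_P(n^{-1/2})$, by Lemma 1, $b_n=o_P(1)$ and (9). Multiplying by $\sqrt n$ and using Lemma 1 gives (ii).

*The rate when $a_n$ need not tend to zero.* Off $E_n$, let $\hat u$ be a global minimizer of $Q$ if $G\succeq\kappa I$. One exists because $Q$ is then coercive. Otherwise put $\hat u=0$. The penalty vanishes at $u=-\boldsymbol\beta^*$, so the global minimizer satisfies

$$\kappa\|\hat u\|^2-2\|s\|\|\hat u\|\le Q(-\boldsymbol\beta^*)=O_P(1).$$

Hence $\|\hat u\|\mathbf 1_{E_n^c}=O_P(1)$. For any positive constants $\delta_n\to0$, applying (9) to $\rho_n=r_n\mathbf 1\{\alpha_n\le\delta_n\}$ shows that

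$$P\big(\mathbf 1_{E_n^c}/\alpha_n\ge1/\delta_n\big)=P(E_n^c,\ \alpha_n\le\delta_n)\to0.$$

As the sequence $\delta_n$ is arbitrary, $\mathbf 1_{E_n^c}/\alpha_n=O_P(1)$. Consequently $\|\hat u\|\le r_n+O_P(1)\mathbf 1_{E_n^c}=O_P(\alpha_n)$. ∎

**Proof of Theorem 2.** First replace each $c_{nj}$ by $\min(c_{nj},1)$. Then R5 is trivial, $b_n=0$, $\sqrt n\,a_n=o_P(1)$, and (7) holds. Theorem 1 gives a local minimizer with the stated limits. When $G$ is positive definite, $Q$ is strictly convex, so this is the unique global minimizer. With probability tending to one, the replacement affects only coordinates at which this minimizer is zero. Restoring the original $c_{nj}$ then leaves the minimum value unchanged and lowers no other value.

It remains to check (8). In case (a),

$$\sqrt n\,c_{nj}=\lambda_nn^{-1/2}|\breve\beta_j|^{-\gamma}=\lambda_nn^{(\gamma-1)/2}|\sqrt n\,\breve\beta_j|^{-\gamma}.$$

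Use the first form for $j\in\mathcal A$ and the second for $j\notin\mathcal A$.

In case (b), the SCAD derivative equals $\lambda_n$ on $[0,\lambda_n]$ and vanishes beyond a fixed multiple of $\lambda_n$. With probability tending to one, therefore, $c_{nj}=0$ for $j\in\mathcal A$ and $c_{nj}=\lambda_n$ for $j\notin\mathcal A$.

In case (c), $c_{nj}=O_P(\lambda_n)$ for $j\in\mathcal A$. For $j\notin\mathcal A$, with probability tending to one, $\sqrt n\,c_{nj}$ is at least a fixed positive multiple of $n^{(\tau+1)/2}\lambda_n|\sqrt n\,\breve\beta_j|^{-\tau}$. ∎

## Appendix 3. Remarks on the conditions

**Penalties satisfying R5.** The condition holds in each of the following cases.

- For the LASSO, adaptive LASSO and elastic net, the remainder is zero.
- For SCAD, MCP and hard thresholding with $\max_j\lambda_{nj}=o_P(1)$, the penalty is constant on a fixed neighborhood of $|\beta_j^*|$ with probability tending to one.
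- For $p_j=\lambda_{nj}q$, with $q$ fixed and twice differentiable and $\lambda_{nj}=O_P(1)$, the remainder is $\lambda_{nj}\,o(\rho_n)$. This includes bridge penalties.
- If $p_j''$ has a Lipschitz constant of order $O_P(1)$ on a fixed neighborhood of $|\beta_j^*|$, as under condition (D) of [3], the remainder is $O_P(\rho_n^2)$.
- If the hypothesis $b_n=o_P(1)$ is read as a bound on $|p_j''|$ over such a neighborhood, R5 follows from the mean value theorem.

In both examples below, $p=2$, $\boldsymbol\beta^*=(1,0)^T$, $\mathbf X\sim N(\mathbf 0,I)$, $e\sim N(0,1)$ and $\lambda_{nj}=\lambda_n=n^{-1/3}$. Any weights that satisfy R4 and the assumptions of [1] may be used.

**Example 1 (R5 cannot be dropped).** Let $h$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Consider the smooth, concave, nondecreasing penalty

$$p_\lambda(t)=\lambda\int_0^t h\big((1-x)/\lambda^3\big)\,dx.$$

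Here $a_n=b_n=0$, and $p_{\lambda_n}'(t)=\lambda_n$ for $0<t\le1-1/n$. All the printed hypotheses of Theorem 1 of [1] hold.

Suppose there were a $\sqrt n$-consistent local minimizer. Since $G\xrightarrow{P}I$, stationarity in the first coordinate would give

$$\sqrt n\,\hat u_1=\sqrt n\,s_1-\tfrac12\sqrt n\,p_{\lambda_n}'(1+\hat u_1)+o_P(1).$$

The event $\{\sqrt n\,s_1<-1\}$ has positive limiting probability. On it, apart from a set of vanishing probability, the display and $p_{\lambda_n}'\ge0$ force $\hat u_1<-1/n$. The derivative in the display then equals $\lambda_n$, so $\sqrt n\,\hat u_1\le-n^{1/6}/2$. This contradicts $\sqrt n$-consistency, so even the first conclusion fails.

**Other local minimizers.** Suppose, in addition to all the hypotheses of Theorem 1, that for every $C>0$,

$$\sqrt n\,\min_{j\notin\mathcal A}\ \inf_{0<t\le C/\sqrt n}p_j'(t)\xrightarrow{P}\infty. \tag{11}$$

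This holds for SCAD and MCP under (6). It also holds whenever the limit in (6) is taken jointly in $n$ and $t$.

Then *every* $\sqrt n$-consistent local minimizer satisfies (i) and (ii). Indeed, if $\hat u_j\ne0$ for some $j\notin\mathcal A$, stationarity gives $p_j'(|\hat u_j|)\le2\|G\hat u-s\|=O_P(n^{-1/2})$. By (11) this event has vanishing probability, which together with consistency proves (i). Equation (10) then proves (ii) as before.

**Example 2 (the choice of local minimizer matters without (11)).** The penalty $p_\lambda(t)=\lambda^4(1-e^{-t/\lambda^3})$ satisfies all the hypotheses of Theorem 1. The total penalty in (4) is at most $2n^{-4/3}$, so a global minimizer lies within $O_P(n^{-2/3})$ of $G^{-1}s$. Hence $\sqrt n\,\hat u\xrightarrow{\mathcal D}N(\mathbf 0,I)$. This minimizer is $\sqrt n$-consistent but not sparse.

**The hypotheses of Theorem 3 of [1].** For SCAD, that theorem prints $\sqrt n\lambda_n\to0$ where case (b) has $\sqrt n\lambda_n\to\infty$. For a general $q$, it prints the upper bound $q'(t)=O(t^{-\tau})$ where case (c) has a lower bound.

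Neither printed version suffices. For SCAD with $\sqrt n\lambda_n\to0$, and likewise for $q(t)=t$, we have $\max_jc_{nj}=o(n^{-1/2})$. The optimality conditions $|(G\hat u-s)_j|\le c_{nj}/2$ and Lemma 1 then give $\sqrt n\,\hat u\xrightarrow{\mathcal D}N(\mathbf 0,\sigma^2\Sigma^{-1})$. For $\sigma>0$ this rules out sparsity.
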